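# A Logarithmic Brightness Threshold for Gibbs Sampling in Total Variation Restoration of Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated conditional expectations (TV-ICE) were introduced as a fast substitute for the Total Variation posterior mean (TV-LSE). We show that in low light, drawing from the one-pixel conditional laws instead of averaging them quickly reaches the posterior itself. Consider an image of $N$ pixels observed under Poisson noise through any nonnegative matrix with column sums at most one, with a TV prior of weight $\lambda$ and a proper posterior. Let $M$ bound $1+4\lambda$ times the largest pixel of the posterior mean. The random-scan Gibbs sampler, confined to a box that carries nearly all the posterior mass, comes within $\varepsilon$ of the exact posterior in $e^{CM}\log^4(N/\varepsilon)$ sweeps, where $C$ is an absolute constant. The proof uses a recent preprint on logarithmic Sobolev inequalities for subgaussian log-concave measures. For every $\lambda$, we also construct problems that require $c\min(N,e^{cM})$ sweeps, with $c=c(\lambda)>0$. The worst-case number of sweeps of this sampler is thus $N^{o(1)}$ exactly when $M=o(\log N)$. Typical data from a bounded image under a normalized blur of bounded support lie below this threshold.

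**Keywords:** Poisson noise; inverse problems; total variation; posterior mean; Gibbs sampler; positivity constraint; transport inequality; mixing time.

## 1 Introduction

Total variation (TV) entered image restoration as an energy to be minimized [1], and its minimizers are known for their artificial flat zones. Louchet and Moisan showed that, for Gaussian noise, this staircasing disappears when TV is read as a prior and the posterior mean, called TV-LSE, replaces the posterior mode [2]. The price is an integral with one variable per pixel. To avoid it they proposed TV-ICE, which repeatedly replaces each pixel by its conditional mean [3]. Abergel, Louchet, Moisan and Zeng carried this construction over to Poisson denoising [4]. They ended with two directions: more complex inverse problems, and the comparison with Poisson TV-LSE. Behind both lies the question of when the Poisson posterior mean is really expensive.

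The posterior is log-concave, so general methods sample it in polynomial time [5], but with powers of the dimension that are too large for images. Its potential is not smooth, not strongly convex, and has an unbounded gradient near zero. Samplers designed for Poisson imaging deal with this by reparametrization and a hybrid prior [6], or by regularization and reflection [7]. Quantitative bounds are obtained in [8] for a large-sample regime, under structural assumptions. For the Gibbs sampler, Ascolani, Lavenant and Zanella [9] prove entropy contraction at a rate given by a condition number, which is infinite here. The isoperimetric bounds of [10] are polynomial in the dimension.

In this work we find the order of brightness up to which one-pixel updates are efficient for every imaging operator. The upper bound depends on the operator and on the data only through the largest pixel of the posterior mean. It needs no locality, no injectivity, no background and no bound on the counts. The missing strong convexity is supplied by the positivity of the image.

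The closest earlier idea is due to Klartag [11], who showed that the faces of a cube yield a transport inequality for log-concave densities that are suitably regular along the axes. Estimates that deteriorate exponentially with the side of the cube cannot reach our result. Indeed, each one-pixel posterior law dominates an exponential law, so a cube carrying the posterior has side at least of order $\log N$, even in the dark. We use instead that a pixel either feels the boundary with high probability, or is determined by photons that it hardly shares with other pixels. This controls the displacement of the mean up to a small multiple of a Wasserstein distance. That error is then absorbed by means of a theorem from a September 2026 preprint [12], which we state in Section 2.3 and use without reproving it.

Section 2 defines the sampler and proves the upper bound. Section 3 derives the cost of computing TV-LSE and treats typical low-light data. Section 4 proves the lower bound, and Section 5 concludes.

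## 2 The Poisson TV-LSE model for inverse problems

### 2.1 Definition

Let $\Omega\subset\mathbb Z^2$ have $N\ge2$ pixels. An image $u\in\mathbb R_+^\Omega$ produces independent Poisson counts $v_i$ with means $(Au+b)_i$. Here $A=(a_{ix})$ is nonnegative with column sums at most 1, and the background $b\ge0$ may vanish. Let $\mathrm{TV}(u)$ be the sum of $|u_x-u_y|$ over the edges of the grid, and let $\lambda\ge0$. The posterior density is
$$\pi(u)\propto\prod_i(Au+b)_i^{v_i}\,\exp\Big(-\sum_i(Au)_i-\lambda\,\mathrm{TV}(u)\Big),\qquad u\in\mathbb R_+^\Omega. \tag{1}$$
The case $A=I$, $b=0$ is the model of [4].

We index the detected photons by $j$, repeating detector $i$ exactly $v_i$ times. Then
$$\pi\propto e^{-V},\qquad V=U-g,\qquad g=\sum_j\log\ell_j,\qquad \ell_j(u)=b_j+\sum_xa_{jx}u_x, \tag{2}$$
where $U$ is convex and $G$-Lipschitz in each variable, with $G=1+4\lambda$. Section 2 uses nothing else about $U$, so it also covers isotropic and higher-order TV.

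We always assume that $\pi$ is proper. We write $m=\hat u_{\rm LSE}=\mathbb E_\pi u$, and call $G\|m\|_\infty$ the *brightness* of the problem.

**Definition 1 (Gibbs sampler on a box).** *Let $Q=[\tau,B]^\Omega$, and let $\mu$ be $\pi$ conditioned on $Q$. One step chooses a pixel $x$ uniformly and redraws $u_x$ from $\mu(\cdot\mid u_{-x})$, where $u_{-x}$ denotes the other pixels. A sweep consists of $N$ steps.*

Without the box, the mean of this draw is the TV-ICE update.

### 2.2 Convergence

We measure the distance between two laws by $\sup_E|\nu(E)-\pi(E)|$. The letter $C$ denotes absolute constants, which may change from line to line.

**Theorem 1.** *Let $\pi$ be a proper posterior of the form (2), with brightness at most $M$. For $0<\varepsilon<1/2$, set*
$$\tau=\frac{\varepsilon}{4NG},\qquad B=\frac{2M}{G}\log\frac{8N}{\varepsilon}.$$
*From any initial image in $Q$, after $e^{CM}\log^4(N/\varepsilon)$ sweeps or more, the law of the sampler is within $\varepsilon$ of the untruncated posterior $\pi$.*

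Replacing $u$ by $Gu$ preserves the form (2), so **we assume $G=1$ in the rest of Section 2**. For a law $\nu$ on $Q$, put
$$H(\nu)=\mathrm{KL}(\nu\,|\,\mu),\qquad D(\nu)=\sum_x\mathbb E_\nu\,\mathrm{KL}\big(\nu(\cdot\mid u_{-x})\,\big|\,\mu(\cdot\mid u_{-x})\big).$$
Theorem 1 will follow from an approximate tensorization of entropy, in the sense of [13].

**Theorem 2.** *Suppose that $G=1$, $\|m\|_\infty\le M$, $0<\tau<1<B$ and $\pi(Q)\ge1/2$. Then every $\nu$ with $H(\nu)<\infty$ satisfies*
$$H(\nu)\le K\,D(\nu),\qquad K=e^{CM}B\log^2(eB/\tau).$$

We keep these hypotheses until Theorem 2 is proved. They imply that $\mu\le2\pi$ and that $V$ is Lipschitz on $Q$. We begin with some estimates under $\pi$.

**Lemma 1.** *(i) If $Y$ is a nonzero affine function with nonnegative coefficients, then $\pi(Y<t)\le t/\mathbb E_\pi Y$ for $t>0$, and $\mathbb E_\pi Y^k\le k!\,(\mathbb E_\pi Y)^k$ for $k\in\mathbb N$. In particular, $\pi(Y>t)\le2e^{-t/(2\mathbb E_\pi Y)}$.*

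*(ii) For every pixel $x$ and $k=0,1,2$,*
$$\mathbb E_\pi[u_x\partial_xV]=1,\qquad \mathbb E_\pi[u_x^k\,\partial_xg]\le\mathbb E_\pi u_x^k,\qquad m_x\ge1,\qquad\partial_xg(m)\le1.$$

*Proof.* The law of $Y$ is log-concave, so it has an increasing failure rate, and (i) consists of classical bounds for such laws [14, Ch. 2].

Let $f$ be the conditional density of $u_x$ given $u_{-x}$. It decays exponentially. Integration by parts gives $\int sf'=-1$, which is the first identity, and $\int s^kf'\le0$. Since $f'/f=\partial_xg-\partial_xU$ and $\partial_xU\le1$, the second statement follows. The third follows from the first and $\partial_xV\le1$. The last follows from the case $k=0$ and Jensen's inequality, because $\partial_xg=\sum_ja_{jx}/\ell_j$ is convex. ∎

We use the norm $\|z\|^2=\sum_xz_x^2/m_x^2$, and denote by $W$ the associated quadratic Wasserstein distance.

Let $\rho_0,\rho_1$ be two densities on $Q$. By the theorems of Brenier and McCann [15, Ch. 2 and 4], there is an optimal map $T$ from $\rho_0$ to $\rho_1$. It is the gradient of a convex function in the coordinates $u_x/m_x$, and it can be defined Lebesgue-almost everywhere with values in $Q$. Moreover, $\rho_0=\rho_1(T)\det\nabla T$ holds $\rho_0$-almost everywhere, the derivative being taken in the sense of Alexandrov.

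For fixed $u_{-x}$, the function $u_x\mapsto T_x(u)$ is nondecreasing. We write $T_x'$ for its derivative, and set $d=T-u$ and $d_x'=T_x'-1$. Hadamard's inequality gives
$$\det\nabla T\le\prod_xT_x'. \tag{3}$$

### 2.3 A transport inequality from positivity

**Proposition 1.** *For every law $\nu$ on $Q$, one has $W(\nu,\mu)^2\le e^{CM}B\,H(\nu)$.*

We need the following external result. Its first assertion is the main theorem of [12]. The second follows from the first by the Otto–Villani theorem [16, 17].

**Theorem A.** *Let $X$ have a compactly supported log-concave density $\rho$ on a Euclidean space. Suppose that $\mathbb E\,e^{\langle\theta,X-\mathbb EX\rangle}\le e^{a^2\|\theta\|^2}$ for all $\theta$. Then $\mathrm{Ent}_\rho(f^2)\le Ca^2\int\|\nabla f\|^2d\rho$ for all smooth $f$. Consequently $W(\nu,\rho)^2\le C_*a^2\,\mathrm{KL}(\nu\,|\,\rho)$ for all $\nu$, with an absolute constant $C_*\ge1$.*

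It remains to control the displacement of the mean. Let $w_{jx}=a_{jx}m_x/\ell_j(m)$ be the share of pixel $x$ in photon $j$. By Lemma 1,
$$\sum_xw_{jx}\le1,\qquad\sum_jw_{jx}=m_x\,\partial_xg(m)\le M. \tag{4}$$
The sets $J_x=\{j:w_{jx}>1/2\}$ are disjoint. We call $x$ *shared* if
$$\sum_{j\in J_x}\frac1{1-w_{jx}}\le16M,$$
and *private* otherwise, including when the sum is infinite. The next lemma says that switching off a shared pixel is not too costly.

**Lemma 2.** *If $x$ is shared, then $Z_x(u)=u_x+g(u)-g(0,u_{-x})$ satisfies $\mathbb E_\pi Z_x\le25M$.*

*Proof.* Fix $j$, and put $X=a_{jx}u_x$ and $Y=\ell_j(u)-X$. Since $w_{jx}<1$, the function $Y$ is not zero. Separating the cases $X\le Y$ and $X>Y$ gives
$$\log\Big(1+\frac XY\Big)\le\frac{2X}{X+Y}+\log_+\frac XY\le\frac{2X}{X+Y}\Big(1+\frac{u_x}{m_x}\Big)+\log_+\frac{\mathbb E_\pi X}{Y}.$$
By Lemma 1(i), the last term has expectation
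$$\int_0^{\mathbb E_\pi X}\pi(Y<t)\frac{dt}t\le\frac{\mathbb E_\pi X}{\mathbb E_\pi Y}=\frac{w_{jx}}{1-w_{jx}}.$$
These quantities sum over $j$ to at most $2M+16M$. The other terms sum to $2u_x(1+u_x/m_x)\,\partial_xg$, whose expectation is at most $6M$ by Lemma 1. Adding $\mathbb E_\pi u_x\le M$ gives the result. ∎

In the next two lemmas, $H(\nu)<\infty$, the map $T$ is optimal **from $\mu$ to $\nu$**, and $\mathbb E$ is the expectation under $\mu$. We put $\psi(t)=t-\log(1+t)$, and note that
$$\psi(t)\ge\frac{t^2}{2\max(1,1+t)},\qquad|t|\le2\sqrt{\psi(t)}+4\psi(t). \tag{5}$$
For fixed $u_{-x}$, let $f_x$ be the conditional density of $\mu$. Since $T_x$ is nondecreasing and at least $\tau$, we have for almost every $s$
$$d_x(s)=\int_\tau^sd_x'+\vartheta_x([\tau,s]), \tag{6}$$
where $\vartheta_x$ is a nonnegative singular measure on $[\tau,B)$, possibly with an atom at $\tau$. Define
$$I_x=\mathbb E\,\psi(d_x')+\mathbb E\int f_x\,d\vartheta_x,\qquad E_j=\mathbb E\,\psi\Big(\frac{\ell_j(T)}{\ell_j(u)}-1\Big).$$

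**Lemma 3.** $\sum_jE_j+\sum_xI_x\le H(\nu)$.

*Proof.* We follow Cordero-Erausquin's transport argument [18] and keep the remainders. The Jacobian equation gives
$$H(\nu)=\mathbb E\big[V(T)-V(u)-\log\det\nabla T\big].$$
By convexity of $U$,
$$\mathbb E[V(T)-V(u)]\ge\sum_jE_j+\sum_x\mathbb E[d_x\partial_xV].$$
For fixed $u_{-x}$, formula (6) and Fubini's theorem give
$$\int d_x\,\partial_xV\,f_x=-\int d_xf_x'=\int d_x'f_x+\int f_x\,d\vartheta_x-f_x(B)\,d_x(B-).$$
Here $d_x(B-)\le0$. We conclude with (3) and $d_x'-\log T_x'=\psi(d_x')$. ∎

**Lemma 4.** *For $0<\eta<1$,*
$$\|\mathbb E_\nu u-\mathbb E_\mu u\|^2\le4\eta\,W(\nu,\mu)^2+144\,e^{200M/\eta}B\,H(\nu).$$

*Proof.* Put $r_x=\mathbb Ed_x/m_x$, so that the left-hand side is $\sum_xr_x^2$. We proceed in three steps.

1) *Shared pixels.* Let $\Lambda=50M/\eta$. By Lemma 2 and $\mu\le2\pi$, we have $\mu(Z_x>\Lambda)\le\eta$. Hence
$$|\mathbb Ed_x|\le(\eta\,\mathbb Ed_x^2)^{1/2}+\gamma_x,\qquad\gamma_x=\mathbb E\big[|d_x|\,\mathbb 1_{Z_x\le\Lambda}\big].$$
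If $Z_x(s,u_{-x})\le\Lambda$, then $s\le\Lambda$. Moreover $f_x(s)\le e^\Lambda f_x(s')$ for every $s'\in[\tau,s]$, since $g$ is nondecreasing and $U$ is 1-Lipschitz in $s$. For such $s$, formula (6) gives
$$|d_x(s)|f_x(s)\le e^\Lambda\Big(\int|d_x'|f_x+\int f_x\,d\vartheta_x\Big).$$
Integrating and using (5), we get $\gamma_x\le\Lambda e^\Lambda(2\sqrt{I_x}+4I_x)$. We also have $\gamma_x\le B$. Considering $I_x\le1$ and $I_x>1$ separately yields $\gamma_x^2\le36e^{4\Lambda}BI_x$. As $m_x\ge1$,
$$\sum_{x\text{ shared}}r_x^2\le2\eta\,W(\nu,\mu)^2+72e^{4\Lambda}B\sum_xI_x. \tag{7}$$

2) *Photons.* Put $y_j=\sum_xw_{jx}r_x=\mathbb E[\ell_j(T)-\ell_j(u)]/\ell_j(m)$. On $Q$ we have $\ell_j\le B\,\ell_j(m)$, so (5) gives
$$(\ell_j(T)-\ell_j(u))^2\le2B\,\ell_j(m)\,\ell_j(u)\,\psi\Big(\frac{\ell_j(T)}{\ell_j(u)}-1\Big).$$
Since $\mathbb E\ell_j\le2\ell_j(m)$, the Cauchy–Schwarz inequality yields $y_j^2\le4BE_j$.

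3) *Private pixels.* For $j\in J_x$, we isolate $w_{jx}r_x$ in $y_j$ and apply Cauchy–Schwarz to the other terms:
$$r_x^2\le4w_{jx}^2r_x^2\le8y_j^2+8(1-w_{jx})\sum_zw_{jz}r_z^2.$$
If $x$ is private, there is a probability vector $(\theta_j)_{j\in J_x}$ with $\theta_j(1-w_{jx})\le1/(16M)$ for all $j$. We average the last inequality with these weights and sum over private pixels. The sets $J_x$ are disjoint, so (4) and step 2 give
$$\sum_{x\text{ private}}r_x^2\le32B\sum_jE_j+\frac12\sum_zr_z^2. \tag{8}$$
Adding (7) and (8) and applying Lemma 3 ends the proof. ∎

*Proof (of Proposition 1).* Let $a^2$ be the smallest constant such that $\|\mathbb E_\nu u-\mathbb E_\mu u\|^2\le a^2H(\nu)$ for all $\nu$. It is finite by Pinsker's inequality, because $Q$ is bounded. In the inner product associated with $\|\cdot\|$, the variational formula for entropy gives
$$\log\mathbb E_\mu e^{\langle\theta,u-\mathbb E_\mu u\rangle}\le\sup_{t\ge0}\big(a\|\theta\|\sqrt t-t\big)=a^2\|\theta\|^2/4.$$
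Theorem A now gives $W(\nu,\mu)^2\le C_*a^2H(\nu)$. Inserting this in Lemma 4 with $\eta=1/(8C_*)$, we obtain
$$a^2\le a^2/2+144\,e^{1600C_*M}B.$$
Since $M\ge1$, it follows that $C_*a^2\le e^{CM}B$. ∎

### 2.4 From transport to one-pixel updates

As in [9], we compare a global transport with small moves of single pixels. The kinks of $U$ and the singularity of $g$ rule out the usual Taylor bound, and the next two lemmas replace it. We write $t^-=\max(-t,0)$.

**Lemma 5.** *Let $u,u+d\in Q$ and $0<h\le1/2$. With $p_x=u_x\partial_xg(u)$,*
$$h\,[g(u+d)-g(u)]\le\sum_x\Big[g(u_x+hd_x,u_{-x})-g(u)+3h^2p_x\,(d_x^-/u_x)^2\Big].$$

*Proof.* Both sides are additive over photons, so we may take $g=\log\ell_j$. Let $\alpha$ and $-\beta$ be the sums of the positive and of the negative numbers among $t_x=a_{jx}d_x/\ell_j(u)$. Here $\sum_xp_x\le1$. Thus $\beta<1$, and $\beta^2\le\sum_xp_x(d_x^-/u_x)^2$ by Cauchy–Schwarz. Also,
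$$\sum_x\log(1+ht_x)\ge\log(1+h\alpha)+\log(1-h\beta)\ge\log(1+h\alpha)-h\beta-h^2\beta^2.$$
The function $\alpha\mapsto h\log(1+\alpha-\beta)-\log(1+h\alpha)$ is maximal at $\alpha=\beta/(1-h)\le2\beta$. There it is at most
$$h(\alpha-\beta)-h\alpha+h^2\alpha^2/2\le-h\beta+2h^2\beta^2.$$
Combining the two bounds proves the lemma. ∎

**Lemma 6.** *On $[\tau,B]$, let $U$ be convex and 1-Lipschitz. Let $g$ be smooth, concave and nondecreasing, with $p(s)=sg'(s)$ nondecreasing. Let $f\propto e^{g-U}$ be a probability density, and let $T$ be a nondecreasing map of $[\tau,B]$ into itself. Put $L=\log(eB/\tau)$, $d=T(s)-s$, $\rho=d^-/s$ and*
$$\Phi(s)=g(s+hd)-g(s)+3h^2p(s)\rho^2-h\,d\,U'(s)+h\log T'(s).$$
*If $0<h\le10^{-5}/(L^2B)$, then*
$$\int_\tau^B\exp\big(\Phi-420\,h^2L^2d^2\big)f\,ds\le1.$$

*Proof.* As in the transport proof of the Prékopa–Leindler inequality, we bound the integrand by $f(F)F'$ for a nondecreasing map $F$ of the interval into itself. This suffices, since $\int f(F)F'\le1$. We obtain $F$ by correcting $y=s+hd$.

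1) *The corrections.* Let
$$\theta=45hL^2,\qquad\kappa(s)=\frac1{\log(eB/s)}\in[1/L,1],\qquad k=\min(p,2)-1+\frac\kappa2.$$
The term $\kappa$ plays the role of the logarithmic weight in the critical Hardy inequality. We have $\theta\le1/768$ and $-1\le k\le3/2$. Since $0\le sp'\le p$ and $s\kappa'=\kappa^2$, we also have $\kappa^2/2\le sk'\le5/2$ almost everywhere.

Treating $s$ and $d$ as independent variables, set $\varphi=\varphi_1+\varphi_2$, with
$$\varphi_1=\frac1h\int_0^{hd}\big(U(s+t)-U(s)+t\big)\,dt,\qquad\varphi_2=\theta\,k(s)\frac{(d^-)^2}s.$$
Direct computation gives
$$0\le\varphi_1\le hd^2,\qquad|\partial_d\varphi_1|\le2h|d|,\qquad h\,\partial_s\varphi_1=U(y)-U(s)-hdU'(s)\in[0,2h|d|],$$
$$|\varphi_2|=\theta|k|\rho|d|,\qquad|\partial_d\varphi_2|=2\theta|k|\rho,\qquad\partial_s\varphi_2=\theta\rho^2(sk'-k).$$
In particular, $|\partial_s\varphi_2|\le4\theta\rho^2$ and $|\varphi|\le|d|$.

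2) *The map.* Put $F=s+hd+h\varphi(s,d)$. As a function of the pair $(s,T)$, it is Lipschitz, with partial derivatives $(1-h)X$ and $hY$, where
$$X=1+\frac{h(\partial_s\varphi-\partial_d\varphi)}{1-h},\qquad Y=1+\partial_d\varphi.$$
Both $X$ and $Y$ lie in $[1/2,3/2]$. So $F$ increases in each variable. It equals $s$ when $T=s$, hence it lies between $s$ and $T$.

Along $T=T(s)$, it is therefore a nondecreasing map of $[\tau,B]$ into itself, and $F'=(1-h)X+hYT'$ almost everywhere. Concavity of the logarithm, together with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, gives
$$\log F'\ge h\log T'+h\,\partial_s\varphi-4h^2(\partial_s\varphi)^2-3h(\partial_d\varphi)^2. \tag{9}$$

3) *The comparison.* We may assume $T'>0$, since otherwise the integrand vanishes. Put
$$\Delta=h^{-1}\big[\log(f(F)F')-\log f(s)-\Phi\big].$$
We must show that $\Delta\ge-420hL^2d^2$. For some $\xi$ between $y$ and $F$, we have $g(F)-g(y)=h\varphi g'(\xi)\ge h\varphi_2g'(\xi)$. We also have $U(F)-U(y)\le h|\varphi|$. The term $h\,\partial_s\varphi_1$ in (9) cancels the Taylor remainder of $U$ exactly. Hence
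$$\Delta\ge\varphi_2g'(\xi)+\partial_s\varphi_2-3hp\rho^2-\sum_{i=1}^2\Big(|\varphi_i|+8h(\partial_s\varphi_i)^2+6(\partial_d\varphi_i)^2\Big).$$
The term $i=1$ is at most $57hd^2$. Since $|k|\rho|d|\le k^2\rho^2/32+8d^2$, the term $i=2$ is at most $\theta\rho^2(k^2/16+h)+8\theta d^2$.

If $\rho>0$, then $(1-2h)s\le\xi\le s$. As $g'$ is nonincreasing and $p$ is nondecreasing, this gives $p\le sg'(\xi)\le(1+4h)p$. Since $k<0$ forces $p<1$, we get $k\,sg'(\xi)\ge kp-4h$. In all cases, therefore,
$$\Delta\ge\theta\rho^2(\Gamma-5h)-3hp\rho^2-(57h+8\theta)d^2,\qquad\Gamma=sk'+k(p-1)-\frac{k^2}{16}. \tag{10}$$

If $p\le2$, put $z=p-1$. Then
$$\Gamma\ge\frac{\kappa^2}2+z^2+\frac{\kappa z}2-\frac{z^2}8-\frac{\kappa^2}{32}\ge\frac{\kappa^2}5.$$
If $p>2$, then $\Gamma\ge p-1-9/64$. In both cases $\Gamma\ge(1+p)/(15L^2)$, so $\Gamma-5h\ge p/(15L^2)$. By the choice of $\theta$, the first two terms of (10) have a nonnegative sum. Finally, $57h+8\theta\le420hL^2$. ∎

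*Proof (of Theorem 2).* Now let $T$ be the optimal map **from $\nu$ to $\mu$**. The Jacobian equation gives
$$H(\nu)=\mathbb E_\nu\big[V(u)-V(T)+\log\det\nabla T\big].$$
By (3), Lemma 5 and the convexity of $U$, we have $hH(\nu)\le\sum_x\mathbb E_\nu\Phi_x$, where $\Phi_x$ is the function of Lemma 6 in the variable $u_x$.

These expectations are finite. Indeed, $\mathbb E_\mu T_x'<\infty$ and $H(\nu)<\infty$ imply $\mathbb E_\nu\log_+T_x'<\infty$, and (3) then controls the negative parts.

For fixed $u_{-x}$, the function $p$ is a sum of terms $s/(s+c)$ with $c\ge0$, so Lemma 6 applies. We use the inequality $\int\Psi\,d\nu'\le\mathrm{KL}(\nu'|\mu')+\log\int e^\Psi d\mu'$ on each conditional law. This gives
$$hH(\nu)\le D(\nu)+420h^2L^2\sum_x\mathbb E_\nu d_x^2\le D(\nu)+420h^2L^2M^2\,W(\nu,\mu)^2.$$
Let $K_0=e^{CM}B$ be the constant of Proposition 1, and take $h=10^{-5}/(L^2M^2K_0)$. The last term is then at most $hH(\nu)/2$, so $H(\nu)\le2D(\nu)/h$. ∎

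*Proof (of Theorem 1).* By Lemma 1,
$$\pi(Q^c)\le N\tau+2Ne^{-B/(2M)}=\varepsilon/2.$$
Thus Theorem 2 applies, and $\mu$ is within $\varepsilon/2$ of $\pi$. By the chain rule for entropy, redrawing pixel $x$ lowers $H$ by the term of $D$ indexed by $x$. As $H$ is convex, one step multiplies $H$ by at most $1-1/(KN)$.

It remains to handle the initial image. On $Q$ we have $\ell_j\ge(\tau/M)\ell_j(m)$, so
$$|\partial_xV|\le2M/\tau. \tag{11}$$
The oscillation of $V$ on $Q$ is thus at most $S=2NBM/\tau$.

After $\lceil N\log(4N/\varepsilon)\rceil$ steps, every pixel has been chosen, except with probability $\varepsilon/4$. Condition on such a sequence of choices. Each draw has density at most $e^S/(B-\tau)$. We use this bound for the last draw at each pixel, and integrate out the other draws in reverse order. The current image then has density at most $(e^S/(B-\tau))^N$, so $H\le(N+1)S$.

After $K\log(8(N+1)S/\varepsilon^2)$ further sweeps, $H\le\varepsilon^2/8$. By Pinsker's inequality, the distance to $\mu$ is then at most $\varepsilon/4$. The three errors add up to $\varepsilon$, and the total number of sweeps is at most $e^{CM}\log^4(N/\varepsilon)$. ∎

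## 3 Numerical computation of Poisson TV-LSE

### 3.1 Cost of the algorithm

We count real arithmetic operations, logarithms, exponentials and uniform random draws. Let $|A|$ be the number of nonzero entries of $A$.

**Corollary 1.** *Suppose that the posterior (1) is proper and that an upper bound $M$ on its brightness is given. Let $0<\delta<1/2$. With probability at least $1-1/N$, one can compute all pixels of $\hat u_{\rm LSE}$ to within $\delta$, using an expected number of operations at most*
$$(N+|A|)\,e^{CM}\delta^{-2}\log^C(N/\delta).$$

*Proof.* We rescale so that $G=1$, which can only increase the errors. If $Au$ is kept in memory, evaluating a one-pixel log-density up to an additive constant costs $O(1+|A|/N)$ operations, on average over the pixels.

An exact draw is obtained by standard rejection sampling [19, Ch. VII]. Take a regular grid of mesh about, and at most, $\tau/(2M)$. Bisection finds the grid maximum of the log-density, and on each side the first grid point where it has dropped by 1 (or else the endpoint). Use an envelope that is constant between these two points and exponential outside. By concavity and (11), the acceptance probability is bounded below by an absolute constant. A draw thus needs $O(\log(BM/\tau))$ evaluations on average.

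Apply Theorem 1 with $\varepsilon=(\delta/(100MN))^2$. Coupling the output with $\pi$ shows that the bias at each pixel is at most $B\varepsilon+M\sqrt{2\varepsilon}\le\delta/2$. By Hoeffding's inequality, it suffices to average $\lceil2B^2\delta^{-2}\log(2N^2)\rceil$ independent runs. ∎

### 3.2 Brightness of low-light data

For local operators, a useful bound $M$ can be read from the counts. Put
$$P=\max_x\sum_{i:\,a_{ix}>0}v_i.$$

**Lemma 7.** *In (2), suppose that $U=\sigma\sum_xu_x+\sum_eR_e$ with $\sigma>0$. Suppose that each $R_e$ is nonnegative, convex and positively homogeneous of degree one, and involves only pixels at mutual $\ell^1$ distance at most $r$. If $\sum_e|\partial_xR_e|\le G$ for all $x$, then $\|m\|_\infty\le C(\sigma,r,G)(1+P)$.*

*Proof.* Since $u_x\partial_xg\le P$, the identity $\mathbb E_\pi[u_x\partial_xV]=1$, which is invariant under scaling, gives
$$\sigma m_x+\sum_e\mathbb E_\pi[u_x\partial_xR_e]\le1+P. \tag{12}$$
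Fix a pixel $x_0$, and choose $q\in(0,1)$ with $G(1-q^r)\le\sigma/2$. Let $\omega_x=q^{|x-x_0|_1}$, and let $\omega_e$ be the smallest weight among the pixels involved in $R_e$. By Euler's identity,
$$\sum_x\omega_xu_x\partial_xR_e=\omega_eR_e+\sum_x(\omega_x-\omega_e)u_x\partial_xR_e\ge-(1-q^r)\sum_x\omega_xu_x|\partial_xR_e|.$$
Summing (12) with the weights $\omega_x$ yields
$$\frac\sigma2m_{x_0}\le\frac\sigma2\sum_x\omega_xm_x\le(1+P)\Big(\frac{1+q}{1-q}\Big)^2.\qquad∎$$

**Corollary 2.** *Fix $\lambda\ge0$, $\sigma>0$ and $P_0$. Suppose that the column sums of $A$ lie in $[\sigma,1]$, and that $v$ is generated by an image $u^*$ with*
$$\sum_{i:\,a_{ix}>0}(Au^*+b)_i\le P_0\quad\text{for all }x.$$
*For large $N$, with probability at least $1-1/N$ over $v$, the brightness of (1) is $O(\log N/\log\log N)$. The cost in Corollary 1 is then*
$$(N+|A|)\,N^{O(1/\log\log N)}\,\delta^{-2}\log^C(N/\delta).$$

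*Proof.* Each sum in the definition of $P$ is a Poisson variable of mean at most $P_0$, so $\Pr(P\ge k)\le NP_0^k/k!$. For $k=\lceil3\log N/\log\log N\rceil$ and large $N$, this is at most $1/N$. Apply Lemma 7, taking for the $R_e$ the edge terms of $\lambda\mathrm{TV}$ and the terms $(\sum_ia_{ix}-\sigma)u_x$. ∎

For bounded images and backgrounds, this covers denoising and any normalized blur of bounded support. At fixed accuracy, TV-LSE is then computed in $N^{1+o(1)}$ operations.

## 4 Slow convergence for bright images

We now show that the exponential dependence on $M$ cannot be removed, whatever the regularization weight.

**Theorem 3.** *For each $\lambda\ge0$, there is $c>0$ with the following property. For every square domain with $N\ge1/c$ pixels and every $M\ge1/c$, there is a posterior (1) with unit column sums, $b=0$ and brightness at most $M$, for which the sampler needs at least $c\min(N,e^{cM})$ sweeps to come within $1/256$ of $\pi$ from its worst initial image. This holds for every box $Q$, and also without truncation.*

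*Proof.* The idea is to hide a contrast between two groups of bright pixels in the kernel of $A$. Throughout, $G=1+4\lambda$ and $k=\lfloor M/64\rfloor$.

1) *Construction.* Let $r=\lceil2\lambda\rceil+1$, and pack $\Omega$ with disjoint squares of side $2r+1$. Let $n$ be the largest even integer that exceeds neither the number of squares nor $e^{c_1k}$, where $c_1=c_1(\lambda)>0$ is small. We call the centers of $n$ squares *bright*, and all other pixels *dark*.

Split the bright pixels into two halves $\Omega_1,\Omega_2$, on which $u$ has averages $\bar u_1,\bar u_2$. Use one detector per pixel:
$$(Au)_x=\begin{cases}(u_x+\bar u_2)/2,&x\in\Omega_1,\\(u_x+\bar u_1)/2,&x\in\Omega_2,\\u_x,&x\text{ dark}.\end{cases}$$
All column sums equal 1. Set $v_x=k-1$ on bright pixels and $v_x=0$ on dark ones. The slow quantity will be $t=(\bar u_1-\bar u_2)/2$.

Define a law $\tilde\pi$ by replacing $|u_x-u_y|$ with $u_x-u_y$ in (1), whenever $x$ is bright and $y$ is one of its neighbors. Steps 2 and 3 show that $\tilde\pi$ is proper. Under $\tilde\pi$, the bright and dark parts are independent.

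Let $\mathcal A$ be the event that every bright pixel is at least as large as its neighbors. Before normalization, the density of $\pi$ is at most that of $\tilde\pi$, with equality on $\mathcal A$. Hence, for every event $E$,
$$\tilde\pi(E\cap\mathcal A)\le\pi(E)\le\tilde\pi(E)/\tilde\pi(\mathcal A). \tag{13}$$

2) *Dark pixels.* From each bright pixel start four straight arms $y_1,\dots,y_r$, and all these arms are disjoint. Since $r\ge2\lambda$, each arm satisfies
$$\lambda\sum_{i<r}|u_{y_i}-u_{y_{i+1}}|+\frac12\sum_{i\le r}u_{y_i}-\lambda u_{y_1}\ge0.$$
The dark part of $\tilde\pi$ therefore meets the hypotheses of Lemma 7, with $\sigma=1/2$ and $P=0$. Its means are at most a constant $C_\lambda$. By Lemma 1(i), the $4n$ neighbors of the bright pixels are all at most $k/(8G)$, except with probability $8ne^{-k/(16GC_\lambda)}$. This is at most $1/2$ for small $c_1$ and large $k$.

3) *Bright pixels.* Put $z=(\bar u_1+\bar u_2)/2$, $\xi_x=(Au)_x/z$ and $\zeta=t/z$. The vector $\xi$ has average 1 on each half, and
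$$u_x=z\,(2\xi_x-1\pm\zeta),$$
with the plus sign on $\Omega_1$. In these coordinates, the bright part of $\tilde\pi$ has density proportional to
$$z^{nk-1}e^{-Gnz}\prod_x\xi_x^{k-1}\;\mathbb 1\Big\{1-2\min_{\Omega_1}\xi<\zeta<2\min_{\Omega_2}\xi-1\Big\}.$$
Thus $z$ is independent of $(\xi,\zeta)$ and has mean $k/G$. By symmetry, every bright pixel has this same mean. By Lemma 1(i), $z\ge k/(2G)$ with probability at least $1/2$.

Consider the reference law with density proportional to $\prod_x\xi_x^{k-1}$. It is obtained by dividing independent Gamma$(k)$ variables by their average on each half. By Chernoff's bound, these variables all lie in $[0.9k,1.1k]$, except with probability $2ne^{-k/250}\le1/2$. So the event $\min\xi\ge3/4$ has reference probability at least $1/2$.

On this event, the allowed interval for $\zeta$ contains $(-1/2,1/2)$. Its length never exceeds 2. Hence $(\xi,\zeta)$ has density at least $1/2$ on $\{\min\xi\ge3/4,\ |\zeta|<1/2\}$, with respect to the product of the reference law and Lebesgue measure.

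4) *Two distant events.* Let $E_\pm$ be the event that $\min\xi\ge3/4$, $\pm\zeta\in[1/8,1/4]$, $z\ge k/(2G)$, and all neighbors of bright pixels are at most $k/(8G)$. Steps 2 and 3 give $\tilde\pi(E_\pm)\ge1/128$. On $E_\pm$ the bright pixels are at least $z/4$, so $E_\pm\subset\mathcal A$. By (13),
$$\pi\Big(\pm t\ge\frac k{16G}\Big)\ge\frac1{128},\qquad\pi\le64\,\tilde\pi. \tag{14}$$
In particular, the brightness is at most $64\max(k,GC_\lambda)\le M$ for large $M$.

5) *The sampler.* Suppose that $s$ steps bring the sampler within $1/256$ of $\pi$ from every initial image. Then $\pi(Q)\ge1/2$. Start the chain from $u^0\sim\mu$. By (14), whatever the value of $u^0$, we have $|t(u^s)-t(u^0)|\ge k/(16G)$ with probability at least $1/256$.

The transition operator $\mathcal P$ is an average of orthogonal projections in $L^2(\mu)$, so $I-\mathcal P^s\le s(I-\mathcal P)$. Therefore
$$\frac{k^2}{2^{16}G^2}\le\mathbb E\big(t(u^s)-t(u^0)\big)^2\le\frac{2s}N\sum_x\mathbb E_\mu\mathrm{Var}_\mu(t\mid u_{-x})\le\frac{2s}{Nn^2}\sum_{x\text{ bright}}\mathbb E_\mu u_x^2\le\frac{Csk^2}{NnG^2}.$$
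The number $s/N$ of sweeps is thus at least an absolute constant times $n$. The theorem follows from the choice of $n$. ∎

## 5 Conclusion

Fix $\lambda$ and the accuracy $1/256$, and consider all problems (1) on a square domain with brightness at most $M$. By Theorems 1 and 3, the worst-case number of sweeps of the Gibbs sampler on a suitable box is $N^{o(1)}$ if and only if $M=o(\log N)$. Below this threshold, the one-pixel laws on which TV-ICE is built give access to TV-LSE itself, for any nonnegative imaging operator.

The result is theoretical: the constant $C$ comes in part from [12] and is not explicit, and we report no experiments. The factor $\delta^{-2}$ of Monte Carlo averaging remains, so TV-ICE keeps the advantage of being deterministic. Theorem 3 concerns the Gibbs sampler only, and other algorithms may be faster on bright images. We also do not know whether Theorem 1 holds without the box when the chain starts from a flat image.
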